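\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\CC}{\centerline}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}

\begin{document}
\CC{\bf Exact Recovery of the Linear Multiplier, up to a Constant, for SDEs}
\CC{\bf with Volterra Volatility Driven by the Same Brownian Motion}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\NI{\bf Abstract:} One path of $X$ is observed on a fixed interval, at a fixed noise level $\epsilon>0$, where
$$dX_t=\theta(t)X_t\,dt+\epsilon X_t\sigma(Y_t)\,dW_t,\qquad Y_t=y(t)+\int_0^tK(t-u)\{b(Y_u)\,du+dW_u\}.$$
The functions $\theta,\sigma,b,y$ and $K$ are all unknown. We assume that $\sigma,b,y$ are smooth, that $\sigma>0$ and $\sigma'\neq0$, and that the Fourier transform $k$ of $K$ satisfies a regularity condition which admits diffusive, rough and long-memory volatility. For $\theta$ in the Sobolev space of order $\beta\in[0,1/2)$, we construct an estimator which equals $\theta$ up to an additive constant, with probability one, whenever $\int_1^\infty\la^\beta|k(\la)|\,d\la=\infty$. If the integral converges, no such estimator exists, even for known $K$ and $\sigma$. For fractional kernels with Hurst index $H\in(0,1)$ the criterion is $\beta\geq H-1/2$. The constant is also recovered if $b$ is affine and $1/\sigma$ is affine on no interval. On compact families of models satisfying the criterion, the recovered function can be estimated uniformly consistently from discrete observations on the fixed interval.
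\vsp
\NI{\bf Keywords :} Nonparametric estimation; Linear multiplier; Stochastic volatility; Volterra equation; Exact recovery; Malliavin calculus.
\vsp
\NI{\bf Mathematics Subject Classification :} Primary 62G05; Secondary 62M09, 60H07.

\section{Introduction}
Suppose that the linear multiplier $\theta(.)$ is to be estimated from a single path of the solution of
\be
dX_t=\theta(t)X_t\,dt+\epsilon X_t\sigma(Y_t)\,dW_t,\quad X_0=x_0>0,\quad 0\leq t\leq T.
\ee
Here $W$ is a standard Brownian motion, and the same $W$ drives the volatility factor:
\be
Y_t=y(t)+\int_0^tK(t-u)\{b(Y_u)\,du+dW_u\}.
\ee
None of $\epsilon,\sigma,b,y,K$ is known. A constant kernel $K$ gives the perfectly correlated versions of the models of Hull and White (1987) and Heston (1993). Fractional kernels give those of the long-memory model of Comte and Renault (1998) and the rough Bergomi model of Bayer et al. (2016).
\vsp
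Kutoyants (1994) developed kernel estimation of trends and multipliers as $\epsilon\to0$. Khlifa et al. (2016, 2018) estimated a constant drift parameter under stochastic volatility as $T\to\infty$. Prakasa Rao (2024), which is our starting point, studied kernel estimators of $\theta(.)$ for a diffusion coefficient $\epsilon\sigma(t,X_t,Y_t)$, with $Y$ continuous and adapted to the filtration of $W$, and bounded their risks by powers of $\epsilon$. Some limit of this kind is usually regarded as unavoidable. For constant volatility, different multipliers give equivalent laws, and since Merton (1980) it has been accepted that a fixed time span reveals the volatility but not the drift. Christensen et al. (2022) and Laurent et al. (2022) detect the drift from high-frequency data by allowing it to explode.
\vsp
We show that, in the model (1.1)--(1.2), no limit in $\epsilon$ or $T$ is needed. Under the conditions below, the path determines the whole time variation of $\theta(.)$ without error, and the integral test in the abstract decides exactly when this is so. If the volatility equation were known, recovery would be elementary, since $W$ could be read off from $Y$; this is the familiar singularity of the laws of degenerate diffusions. If the volatility is an It\^o process with unknown coefficients, one can still cancel the martingale part of $X$ against that of the volatility, but an error of order $\epsilon$ remains. With an unknown kernel even this cancellation is not directly available. We know of no earlier exact recovery theorem in this setting.
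\vsp
The idea is as follows. Put $q=1/(\epsilon\sigma)$, and regress the standardized returns on $Y$ near a time $t$ and a high frequency $\la$. Informally, the regression coefficient is
$$1/k(\la)+\theta(t)q'(Y_t)-b'(Y_t).$$
The first term is large and unknown, but it disappears when two times are compared. After division by $q'(Y_t)$, what remains is $\theta(t)$ plus an unknown function of $Y_t$. These two parts can be separated because only the second is correlated with the high frequencies of the noise.

The tools are classical. We use quadratic sums as in Baxter (1956), regression over frequency bands as in Hannan (1963), and Fourier covariations in the spirit of Malliavin and Mancino (2002). We also use the decomposition of a noncausal integral into a Skorokhod integral and a trace (cf. Nualart and Zakai (1986)). The results that we quote are stated in the Appendix. The letter $C$ stands for finite positive constants, not always the same.
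\vsp
Our conditions are the following.
\vsp
\NI$(A_1)$ The functions $\sigma$ and $b$ are of class $C^3$ on an open interval $J$, on which $\sigma>0$ and $\sigma'$ has no zero. The function $y$ is continuous on $[0,T]$ and of class $C^2$ on $(0,T)$. The process $Y$ is a continuous adapted solution of (1.2) with values in $J$.
\vsp
\NI$(A_2)$ The kernel $K$ extends to a real function in $L^1(R)\cap L^2(R)$ vanishing on $(-\infty,0)$. Its transform $k(\la)=\int e^{-i\la t}K(t)\,dt$ satisfies, for some $\gamma>0$ and all large $\la$,
$$\la^{-3/2+\gamma}\leq|k(\la)|\leq\la^{-1/2-\gamma},\qquad \sup_{|\eta|\leq1}|k(\la+\eta)-k(\la)|\leq C|k(\la)|/\la .$$
\vsp
The condition $(A_2)$ does not require $K$ to have a Hurst index. Write $K_h=K(\cdot+h)-K$ and
$$v(h)=\int_RK_h^2(u)\,du=\frac1{2\pi}\int_R|k(\la)|^2|e^{ih\la}-1|^2\,d\la .$$

\NI{\bf Lemma 1.1.} {\it Let $(A_2)$ hold, let $\la$ be large and let $h>0$ be small.

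(a) For $\la/2\leq\la'\leq2\la$,
$$C^{-1}\leq|k(\la')/k(\la)|\leq C,\qquad |k(\la')/k(\la)-1|\leq C(1+|\la'-\la|)/\la .$$

(b) If $w$ is of class $C^4$ with compact support, then, uniformly in $t$,
\be
\int K(u)e^{-i\la u}w(t\pm u)\,du=k(\la)\{w(t)+O(1/\la)\}.
\ee

(c) We have $C^{-1}h^{2-2\gamma}\leq v(h)\leq Ch^{2\gamma}$. Moreover $\int_t^\infty K_h^2=O(h^2)$ for each $t>0$, and
\be
\sup_{\la\in R}|k(\la)|^2|e^{ih\la}-1|^2\leq Ch^{\gamma/2}v(h).
\ee}

\NI{\bf Proof of (a) :} Pass from $\la$ to $\la'$ in at most $1+|\la'-\la|\leq1+\la$ steps of length at most one. Each step multiplies $k$ by a factor within $C/\la$ of one.
\vsp
\NI{\bf Proof of (b) :} For all real $\eta$,
$$|k(\la+\eta)-k(\la)|\leq C|k(\la)|\la^{-1}(1+|\eta|)^{5/2}.$$
For $|\eta|\leq\la/2$ this follows from (a). For other $\eta$ it holds because $k$ is bounded and $|k(\la)|\geq\la^{-3/2}$. Let $\tilde w$ be the Fourier transform of $w$. By Fourier inversion the left side of (1.3) equals $(2\pi)^{-1}\int\tilde w(\eta)e^{i\eta t}k(\la\mp\eta)\,d\eta$. Since $\eta^4\tilde w\in L^2$, the function $(1+|\eta|)^{5/2}\tilde w$ is integrable, and (1.3) follows.
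\vsp
\NI{\bf Proof of (c) :} The upper bound for $v(h)$ follows from the upper bound for $|k|$. For the lower bound, integrate over $[1/h,2/h]$ only.

The function $(1-u^{-1}\sin u)K(u)$ has the transform $k(\la)-\frac12\int_{-1}^1k(\la+\eta)\,d\eta$, which is $O(|\la|^{-3/2-\gamma})$. It therefore has a derivative in $L^2(R)$. Hence $K'\in L^2(t,\infty)$ for $t>0$, and $\int_t^\infty K_h^2=O(h^2)$.

If $|\la|\leq h^{-\gamma/2}$, the expression under the supremum in (1.4) is at most $Ch^{2-\gamma}\leq Ch^\gamma v(h)$. If $|\la|>h^{-\gamma/2}$, we may take $\la>0$ by symmetry. Then (a) and the inequality $\int_\la^{2\la}|e^{ihx}-1|^2dx\geq C^{-1}\la\min(1,h^2\la^2)$ bound the expression by $Cv(h)/\la$. This proves (1.4).
\vsp
Take $t=0$ in (1.3). It shows that, if $K$ is multiplied by a compactly supported $C^4$ function $w$ with $w(0)\neq0$, then $k$ is multiplied by $w(0)+O(1/\la)$. Thus $(A_2)$ is preserved, and the asymptotic size of $k$ does not depend on the extension chosen in $(A_2)$. This gives three classes of examples.
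\vsp
\NI(E1) {\it Fractional kernels.} Let $K(t)=t^{H-1/2}\ell(t)$ with $0<H<1$, $\ell\in C^4[0,T]$ and $\ell(0)\neq0$. The kernel $t^{H-1/2}e^{-t}$ has the transform $\Gamma(H+\frac12)(1+i\la)^{-H-1/2}$. Hence $(A_2)$ holds, and $|k(\la)|$ has the exact order $\la^{-H-1/2}$.
\vsp
\NI(E2) {\it Completely monotone kernels.} Let $K(t)=\int_{[0,\infty)}e^{-xt}\nu(dx)$ for a nonzero positive measure $\nu$, with $K(t)=O(t^{-1/2+\gamma'})$ at zero for some $\gamma'\in(0,1/2]$. The transform of $e^{-t}K(t)$ is $\int(1+x+i\la)^{-1}\nu(dx)$. The integrand stays in one quadrant, so the modulus of the transform is comparable with $M(\la)=\int(x+\la)^{-1}\nu(dx)=\int_0^\infty e^{-\la t}K(t)\,dt$. Its derivative is $O(M(\la)/\la)$. Hence $(A_2)$ holds, and $|k(\la)|\geq1/(C\la)$.
\vsp
\NI(E3) {\it Diffusions.} Let the volatility be any positive time-homogeneous scalar diffusion driven by $W$, with smooth coefficients and a nonvanishing diffusion coefficient on its open state interval. The Lamperti transformation brings it to the form (1.2) with $K=1$, and $(A_1)$ and $(A_2)$ hold.

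\section{Main Results}
For $0\leq\beta<1/2$ and $f\in L^2(R)$ with Fourier transform $\tilde f$, put
$$\|f\|_\beta^2=\frac1{2\pi}\int_R(1+\la^2)^\beta|\tilde f(\la)|^2\,d\la .$$
Let $\Theta_\beta$ be the set of real functions on $[0,T]$ whose extensions by zero have finite norm. Thus $\Theta_0=L^2[0,T]$, and every $\Theta_\beta$ contains the functions of bounded variation. Write $\bar\theta=T^{-1}\int_0^T\theta(t)\,dt$ and $\theta^\circ=\theta-\bar\theta$. The decisive condition is
\vsp
\NI$(A_3)$ $\quad\displaystyle\int_1^\infty\la^\beta|k(\la)|\,d\la=\infty .$
\vsp
We need some notation to define the estimator. Fix a real smooth function $w_*$ with compact support and $\int w_*^2=1$. A {\it window} is a function $w(t)=j^{1/2}w_*(j(t-a))$ with support in $(0,T)$, where $j\geq1$ is an integer and $a$ is rational. Windows with the same $j$ are called {\it translates}. For a function $f$ and a continuous path $B$, let
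$$f^w(\la)=\int e^{-i\la t}w(t)f(t)\,dt,\qquad \dot B^w(\la)=\int e^{-i\la t}w(t)\,dB_t .$$
By letting $j\to\infty$, one recovers a locally square integrable function $f$ from the numbers $\int w^2f$. The differences of these numbers over translates determine $f$ up to a constant.

For continuous paths $U$ and $Z$ on $[t_0,T]$, let $\tau(z)$ be the first time in this interval at which $Z=z$, and put $I_t(U,Z)=\int_{Z_{t_0}}^{Z_t}U_{\tau(z)}\,dz$. For $g$ of class $C^1$,
\be
I_t(g'(Z),Z)=g(Z_t)-g(Z_{t_0}).
\ee
Finally, choose $p>1$ such that $\kappa=1-1/p<1/2-\beta$, and let $\Lambda_n=[n^p,(n+1)^p)$ for $n\geq1$. The estimator is built in four steps.
\vsp
\NI{\it Step 1: the volatility factor.} Define the positive continuous process $V$ and the process $B$ by
$$\int_0^tV_u^2\,du=\langle\log X\rangle_t,\qquad B_t=\int_0^t\frac{dX_u}{X_uV_u}.$$
Let $S$ be the positive continuous function with $S_0=1$ such that, for rational $0<t_1<t_2<T$,
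\be
\frac{\int_{t_1}^{t_2}S_t^2\,dt}{\int_{T/3}^{2T/3}S_t^2\,dt}
=\lim_{h=2^{-n}\to0}\frac{\int_{t_1}^{t_2}(V_{t+h}-V_t)^2\,dt}{\int_{T/3}^{2T/3}(V_{t+h}-V_t)^2\,dt}.
\ee
Put $Z=I(1/S,V)$ on $[0,T]$ and $Q=-S/V^2$.
\vsp
\NI{\it Step 2: a pilot estimate of $1/k$.} Fix $t_0\in(0,T)$ and a window $w_0$ with support in $(0,t_0)$. With the convention $0/0=0$, put
$$c(\la)=\int_{\Lambda_n}\dot B^{w_0}\,\overline{Z^{w_0}}\Big/\int_{\Lambda_n}|Z^{w_0}|^2,\qquad\la\in\Lambda_n .$$
If $\|w_0Z\|_\beta=\infty$, replace $\beta$ by $0$ from here on. Let $\alpha(\la)=\la^\beta c(\la)/|c(\la)|$. For integers $m\geq1$, define $N_m$ and the linear functionals $L_m^w$ by
\be
\int_1^{N_m}\frac{\la^\beta\,d\la}{\max(1,|c(\la)|)}=m,\qquad
L_m^w(G)=\frac1m\int_1^{N_m}\alpha(\la)G(\la)\overline{\dot B^w(\la)}\,d\la .
\ee

\NI{\it Step 3: comparison of two times.} Let $R^w=\dot B^w-cZ^w$. Let $\psi$ be the square integrable function on $(t_0,T)$, with mean zero, such that
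\be
\int(w_1^2-w_2^2)\psi\,dt=\lim_{m\to\infty}\{L_m^{w_1}(R^{w_1})-L_m^{w_2}(R^{w_2})\}
\ee
for all translates $w_1,w_2$ with supports in $(t_0,T)$.
\vsp
\NI{\it Step 4: removal of the state-dependent part.} Let $f=\psi/Q$. Let $U$ be the continuous function on $[t_0,T]$ such that
\be
\int w^2U\,dt=\lim_{m\to\infty}L_m^w(f^w)
\ee
for all windows with support in $(t_0,T)$. Subtract from $f-I(U,Z)$ its mean over $(t_0,T)$, and extend the result by zero. The estimator $\hat\theta$ is the $L^2$-limit of these functions along $t_0=T/2,T/3,\dots$.
\vsp
We also define $\hat\theta_{\rm mean}$ as the slope in the least squares regression, with an intercept, of $\psi-\hat\theta Q$ on $Q$ over $(T/2,T)$, using $t_0=T/2$. If any of the objects above fails to exist, both estimators are set equal to zero. By Result 1 of the Appendix, and because only countably many limits occur, both are measurable functions of the path. Of the model, they use only $\beta$ and $T$.
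\vsp
\NI{\bf Theorem 2.1:} {\it Let $0\leq\beta<1/2$. For every $\epsilon>0$, every $\theta\in\Theta_\beta$ and all $\sigma,b,y,K$ satisfying $(A_1)$--$(A_3)$,
$$P(\hat\theta=\theta^\circ\mbox{ in }L^2[0,T])=1.$$}

\NI{\bf Theorem 2.2:} {\it In addition to the hypotheses of Theorem 2.1, let $b$ be affine and let $1/\sigma$ be affine on no interval. Then $\hat\theta+\hat\theta_{\rm mean}=\theta$ with probability one.}
\vsp
The next theorem shows that $(A_3)$ is necessary for each individual kernel.
\vsp
\NI{\bf Theorem 2.3:} {\it Let $0\leq\beta<1/2$, and let $K$ satisfy $(A_2)$ but not $(A_3)$. Fix $\epsilon>0$, $M>0$, $y=0$ and a function $\sigma$ as in $(A_1)$ with $J=R$. Then there are constants $\mu>0$ and $\delta_0>0$ such that every estimator $\theta^*$ based on $\{X_t,0\leq t\leq T\}$ satisfies
$$\max_{b\equiv0,\;b\equiv\mu}\ \sup_{\|\theta\|_\beta\leq M}P_{\theta,b}(\|\theta^*-\theta^\circ\|_0\geq\delta_0)\geq\frac25 .$$
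The estimator may depend on $K,\sigma,\epsilon$ and $\mu$.}
\vsp
\NI Remarks 2.1: (i) For the kernels in (E1), exact recovery of $\theta^\circ$ over $\Theta_\beta$ is possible if and only if $\beta\geq H-1/2$. In particular, the single estimator with $\beta=0$ recovers $\theta^\circ$ for every square integrable $\theta$ in (E1) with $H\leq1/2$, in (E2) and in (E3). Theorem 2.2 applies to log-normal volatility, where $\sigma(y)=e^y$ and $b$ is affine. A random curve $y$ independent of $W$, such as the contribution of the past to a fractional Brownian motion, is covered by conditioning.

(ii) The mean $\bar\theta$ cannot be recovered in general. Suppose that $J=R$ and that $b$ and $q=1/(\epsilon\sigma)$ are bounded and Lipschitz. For a constant $a$, the process $X$ is the same functional of $W+\int b(Y)\,dt$ in the models $(\theta,b)$ and $(\theta+a,b+aq)$. The two laws are therefore equivalent by Girsanov's theorem. On the other hand, the error of $\hat\theta+T^{-1}\int_0^TdX_t/X_t$ as an estimator of $\theta$ is the single number $\epsilon T^{-1}\int_0^T\sigma(Y_t)\,dW_t$.

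(iii) The use of one Brownian motion is essential. Let $Y$ be driven instead by a Brownian motion whose correlation with $W$ lies in $(-1,1)$. Conditionally on that Brownian motion, a change of $\theta$ is a Cameron--Martin shift, so all the laws are equivalent.

(iv) We do not treat a general coefficient $\sigma(t,x,y)$. Nor do we treat Volterra equations with a nonconstant kernel and a state-dependent noise coefficient, such as the rough Heston equation.

\section{Proofs of Theorems}
Put $s=\epsilon\sigma$ and $q=1/s$, so that $V=s(Y)$. A deterministic affine change of $Y$ preserves the form of the model and the conditions. For Theorems 2.1 and 2.2 we may therefore assume that $y(0)=0$ and $s'(0)=1$. With $\widetilde W=W+\int b(Y)\,dt$, we have
\be
Y_t=y(t)+\int_0^tK(t-u)\,d\widetilde W_u,\quad B_t=\widetilde W_t+\int_0^tF_u\,du,\quad F_t=\theta(t)q(Y_t)-b(Y_t).
\ee

We first reduce to a Gaussian setting. Let $J_0\subset J$ be a compact interval. Replace $b$, $q$ and any other function of the factor by a compactly supported function of the same smoothness which agrees with it near $J_0$. The modified $\widetilde W$ is a Brownian motion under an equivalent measure. Define $Y$ and $B$ from it by (3.1). By Lemma 1.1(c) and Kolmogorov's criterion, the new $Y$ has a continuous version. The new processes coincide with the original ones on the event that the original $Y$ stays in $J_0$, and the probability of this event tends to one as $J_0\uparrow J$.

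It is thus enough to prove the almost sure limits that we need in the following {\it Gaussian model}, in which we again write $W$ for the Brownian motion:
$$Y_t=y(t)+\int_0^tK(t-u)\,dW_u,\qquad B_t=W_t+\int_0^tF_u\,du,\qquad F\in{\cal R}.$$
Here ${\cal R}$ is the class of finite sums $f_t=\sum_i\phi_i(t)g_i(Y_t)$ with $\phi_i\in\Theta_\beta$ and $g_i$ of class $C^2$ with compact support. We write $\partial f_t=\sum_i\phi_i(t)g_i'(Y_t)$. The Malliavin derivative of $f_t$ is
\be
D_uf_t=\partial f_t\,K(t-u),
\ee
and $\|DG\|$ denotes the norm of $u\mapsto D_uG$ in $L^2(0,T)$. Lemmas 3.1--3.4 refer to this model, under $(A_2)$, with $Y$ in place of $Z$ in Steps 2 and 3.
\vsp
\NI{\bf Lemma 3.1.} {\it With probability one, for all $0<t_1<t_2<T$,
$$\lim_{h=2^{-n}\to0}\frac1{v(h)}\int_{t_1}^{t_2}(Y_{t+h}-Y_t)^2\,dt=t_2-t_1 .$$}

\NI{\bf Proof :} By monotonicity it suffices to consider fixed $t_1,t_2$. The increments of $y$ on $[t_1,t_2]$ are $O(h)$, and $h^2=o(v(h))$, so we may take $y=0$. Then $\Delta_t=Y_{t+h}-Y_t=\int_0^TK_h(t-u)\,dW_u$. By Lemma 1.1(c),
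$$E\Delta_t^2=v(h)-\int_t^\infty K_h^2=v(h)(1+o(1))$$
uniformly on $[t_1,t_2]$. The covariance operator of $\Delta$ on $L^2(t_1,t_2)$ has trace at most $Tv(h)$. Its norm is at most the squared norm of convolution with $K_h$, which is the left side of (1.4). Result 2 gives ${\rm Var}(\int_{t_1}^{t_2}\Delta_t^2\,dt)\leq Ch^{\gamma/2}v^2(h)$. The Borel--Cantelli lemma completes the proof.
\vsp
\NI{\bf Lemma 3.2.} {\it Let $w$ be a window.

(a) There is a number $\la_0$ such that $Y^w=k(\dot W^w+e_w)$ for $\la\geq\la_0$, where
$$E\int_{\la_0}^\infty\la^{2\beta}(|e_w|^2+\|De_w\|^2)\,d\la<\infty .$$

(b) If $\|K\|_\beta<\infty$ and $f\in{\cal R}$, then
$$E\int_1^\infty\la^{2\beta}(|f^w|^2+\|Df^w\|^2)\,d\la<\infty .$$}

\NI{\bf Proof of (a) :} By the stochastic Fubini theorem,
$$Y^w(\la)=y^w(\la)+\int_0^Te^{-i\la t}\Big[\int K(u)e^{-i\la u}w(t+u)\,du\Big]dW_t .$$
In view of (1.3), $e_w$ is the sum of $y^w/k$ and a Wiener integral whose integrand is uniformly $O(1/\la)$. The Wiener integral contributes at most $C\int_1^\infty\la^{2\beta-2}d\la<\infty$. The other term contributes at most $C\int_1^\infty\la^{2\beta+3}|y^w|^2d\la$. This is finite because $wy$ is of class $C^2$ and $2\beta+3<4$.
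\vsp
\NI{\bf Proof of (b) :} It suffices to take $f=\phi g(Y)$. Regard $\Psi(t)=w(t)g(Y_t)$ as a function with values in the Hilbert space with squared norm $E|G|^2+E\|DG\|^2$. This function is bounded. Since $g$ and $g'$ are bounded and Lipschitz, and $y$ is Lipschitz near the support of $w$, (3.2) shows that $\Psi(t+h)-\Psi(t)$ has squared norm at most $C\min(1,h^2+v(h))$. Hence $\Phi=\phi\Psi$ is square integrable and
$$\|\Phi(\cdot+h)-\Phi\|_{L^2}^2\leq C\|\phi(\cdot+h)-\phi\|_0^2+C\|\phi\|_0^2\min(1,h^2+v(h)).$$
The Fourier transform of $\Phi$ is $f^w$. For $\beta=0$ the assertion follows from Plancherel's theorem. For $\beta>0$ the same theorem gives, for scalar and Hilbert-valued functions alike,
$$\int_R|\la|^{2\beta}\|\tilde\Phi(\la)\|^2d\la=C_\beta\int_0^\infty\|\Phi(\cdot+h)-\Phi\|_{L^2}^2\,h^{-1-2\beta}dh .$$
The right side is finite, by the same identity applied to $\phi$ and to $K$.
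\vsp
\NI{\bf Lemma 3.3.} {\it The following assertions hold with probability one.

(a) $\int_{\Lambda_n}|Y^{w_0}|^2\big/\int_{\Lambda_n}|k|^2\to1$ as $n\to\infty$.

(b) If $\|K\|_\beta<\infty$, then $r=ck-1$ is bounded on $[1,\infty)$, tends to zero at infinity, and satisfies $\int_1^\infty\la^{2\beta}|r|^2d\la<\infty$.}
\vsp
\NI{\bf Proof :} Put $\xi=\dot W^{w_0}$ and $k_n=k(n^p)$. For $\la\in\Lambda_n$, the length $|\Lambda_n|$ has the exact order $n^{p-1}$, that is, $\la^\kappa$. By Lemma 1.1(a), $k(\la)/k_n=1+O(\la^{\kappa-1})$ on $\Lambda_n$. Lemma 3.2(a) then gives, for large $n$,
$$Y^{w_0}/k_n=\xi+e\ \mbox{ on }\Lambda_n,\qquad |e|\leq C(|e_{w_0}|+\la^{\kappa-1}|\xi|).$$
Since $E|\xi(\la)|^2=1$ and $2\beta+2\kappa-2<-1$, the function $\la^{2\beta}|e|^2$ is almost surely integrable at infinity.

Let $\chi$ be the Fourier transform of $w_0^2$. The covariance of $|\xi(\la)|^2$ and $|\xi(\la')|^2$ equals $|\chi(\la-\la')|^2+|\chi(\la+\la')|^2$. So $|\Lambda_n|^{-1}\int_{\Lambda_n}|\xi|^2$ has mean one and variance $O(n^{1-p})$. By the moment bound in Result 2 and the Borel--Cantelli lemma, it tends to one almost surely. The same is then true of $|\Lambda_n|^{-1}\int_{\Lambda_n}|\xi+e|^2$. This proves (a).

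Let $c_n$ be the value of $c$ on $\Lambda_n$. As $\dot B^{w_0}=\xi+F^{w_0}$, we have
$$c_nk_n-1=\int_{\Lambda_n}(F^{w_0}-e)\overline{(\xi+e)}\Big/\int_{\Lambda_n}|\xi+e|^2 .$$
The Cauchy--Schwarz inequality gives, for large $n$,
$$|\Lambda_n|\,|c_nk_n-1|^2\leq2\int_{\Lambda_n}|F^{w_0}-e|^2 .$$
Also $|r|\leq C|c_nk_n-1|+C\la^{\kappa-1}$ on $\Lambda_n$. These two bounds and Lemma 3.2(b) prove (b).
\vsp
We can now justify the change of $\beta$ in Step 2. By Lemma 3.3(a), it is made, almost surely, if and only if $\|K\|_\beta=\infty$. In that case $\int_1^\infty|k|=\infty$. Indeed, otherwise Lemma 1.1(a) would give $\la|k(\la)|\leq C\int_\la^{2\la}|k|\leq C$, and hence $\|K\|_\beta<\infty$. So the hypotheses of Theorem 2.1 hold with $\beta=0$, and $\|K\|_0<\infty$. We may therefore assume from now on that both $(A_3)$ and $\|K\|_\beta<\infty$ hold.

By Lemma 3.3(b), $|c|\sim1/|k|\to\infty$. The numbers $N_m$ are thus finite by $(A_3)$, and they tend to infinity. Since $\alpha k=\la^\beta(1+r)/|c|$ for large $\la$, the definition (2.3) shows that, for any locally bounded function $A$ and any number $a$,
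\be
A(\la)/k(\la)\to a\quad\mbox{implies}\quad\frac1m\int_1^{N_m}\alpha A\,d\la\to a .
\ee

\NI{\bf Lemma 3.4.} {\it Assume $(A_3)$ and $\|K\|_\beta<\infty$. Let $f\in{\cal R}$, let $w$ be a window, and let $w_1,w_2$ be translates, all with supports in $(t_0,T)$. With probability one,
\be
L_m^w(f^w)\to\int w^2\,\partial f\,dt,
\ee
\be
L_m^{w_1}(R^{w_1})-L_m^{w_2}(R^{w_2})\to\int(w_1^2-w_2^2)\,\partial F\,dt .
\ee}

\NI{\bf Proof :} Condition on $\{W_t,t\leq t_0\}$, and write $E_0$ for the conditional expectation. Then $c,r,\alpha$ and $N_m$ are deterministic. In this proof, $D$ and the Skorokhod integral $\delta$ refer only to the increments of $W$ after $t_0$. This can only decrease $\|DG\|$.

Let $G(\la)$ be a random function such that
\be
E_0\int_1^\infty\la^{2\beta}(|G|^2+\|DG\|^2)\,d\la<\infty,
\ee
and put $\tr_wG(\la)=\int D_uG(\la)\,w(u)e^{i\la u}\,du$. We claim that, almost surely,
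\be
L_m^w(G)-\frac1m\int_1^{N_m}\alpha\,\tr_wG\,d\la\to0 .
\ee
Write $\dot B^w=\dot W^w+F^w$. The contribution of $F^w$ to $L_m^w(G)$ is at most
$$\frac1m\Big(\int_1^\infty\la^{2\beta}|G|^2\Big)^{1/2}\Big(\int_1^\infty|F^w|^2\Big)^{1/2},$$
which tends to zero. Next, $\overline{\dot W^w(\la)}$ is the Wiener integral of $w(u)e^{i\la u}$. Result 3 therefore gives
$$\int_1^{N_m}\alpha G\,\overline{\dot W^w}\,d\la=\int_1^{N_m}\alpha\,\tr_wG\,d\la+\delta(\Phi_m),\qquad
\Phi_m(u)=w(u)\int_1^{N_m}\alpha Ge^{i\la u}\,d\la .$$
By Result 3 and Plancherel's theorem,
$$E_0|\delta(\Phi_m)|^2\leq2\pi\sup_uw^2(u)\;E_0\int_1^\infty\la^{2\beta}(|G|^2+\|DG\|^2)\,d\la .$$
The right side does not depend on $m$. Hence $\sum_mm^{-2}|\delta(\Phi_m)|^2<\infty$ almost surely, and (3.7) follows.

Take first $G=f^w$, which satisfies (3.6) by Lemma 3.2(b). By (3.2) and (1.3),
\be
\tr_wf^w=\int w(t)\,\partial f_t\int K(u)e^{-i\la u}w(t-u)\,du\,dt=k(\la)\Big\{\int w^2\,\partial f\,dt+O(1/\la)\Big\}.
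\ee
Now (3.4) follows from (3.7) and (3.3).

Take next $G=R^w=F^w+\dot W^w-cY^w$. For $\la\geq\la_0$,
$$R^w=F^w-r\dot W^w-(1+r)e_w .$$
We have $E_0|\dot W^w|^2=\|D\dot W^w\|^2=1$. Thus (3.6) follows from Lemmas 3.2 and 3.3(b), the range $[1,\la_0]$ being harmless because $c$ is locally bounded. Moreover,
$$\tr_wR^w=\tr_wF^w+1-c(\la)\int K(u)e^{-i\la u}\Big[\int w(t)w(t-u)\,dt\Big]du .$$
The last two terms do not change when $w$ is translated. They cancel exactly in the difference for $w_1$ and $w_2$. So (3.5) follows from (3.7), (3.8) with $f=F$, and (3.3).
\vsp
\NI{\bf Proof of Theorem 2.1 :} By the reduction above, the limits in Lemmas 3.1 and 3.4 hold in the original model, for functions $g_i$ of class $C^2$ on $J$. There are countably many windows and values of $t_0$, so we can work on a single event of probability one.

We have $V_{t+h}-V_t=(s'(Y_t)+o(1))(Y_{t+h}-Y_t)$ uniformly in $t$, and $s'(Y_t)$ is continuous. Lemma 3.1 gives
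$$\frac1{v(h)}\int_{t_1}^{t_2}(V_{t+h}-V_t)^2\,dt\to\int_{t_1}^{t_2}s'(Y_t)^2\,dt .$$
Since $s'>0$ and $s'(Y_0)=1$, it follows from (2.2) that $S=s'(Y)$ and $Q=q'(Y)$. Applying (2.1) to the inverse function of $s$, we get $Z=Y$.

By (3.1), $\partial F=\theta q'(Y)-b'(Y)$. Hence (2.4) and (3.5) give
\be
\psi(t)=\theta(t)q'(Y_t)-b'(Y_t)+\zeta,\qquad t_0<t<T,
\ee
for a random constant $\zeta$. Therefore
$$f(t)=\theta(t)+g(Y_t),\qquad g=(\zeta-b')/q' .$$
Apply (3.4) separately to $\theta$, to $(b'/q')(Y)$ and to $(1/q')(Y)$. This is allowed because $b'/q'$ and $1/q'$ are deterministic and of class $C^2$. The first of the three limits is zero. As $L_m^w$ is linear, the randomness of $\zeta$ does not matter, and (2.5) gives $U=g'(Y)$. By (2.1),
$$f(t)-I_t(U,Z)=\theta(t)+g(Y_{t_0}),\qquad t_0<t<T .$$
After centering, this is $\theta$ minus its mean over $(t_0,T)$. Its extension by zero converges to $\theta^\circ$ in $L^2[0,T]$ as $t_0\to0$. Thus $\hat\theta=\theta^\circ$.
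\vsp
\NI{\bf Proof of Theorem 2.2 :} Now $b'$ is constant. By (3.9) and Theorem 2.1,
$$\psi-\hat\theta Q=\bar\theta Q+\mbox{constant}\quad\mbox{on }(T/2,T).$$
By Lemma 3.1, $Y$ is not constant on $(T/2,T)$, so its range contains an interval. The function $q$ is not affine on that interval. Hence $Q=q'(Y)$ is not constant, and the regression slope equals $\bar\theta$.
\vsp
\NI{\bf Proof of Theorem 2.3 :} We construct a Gaussian prior for $\theta$ under which a shift by the volatility path cannot be detected. Put $d_j=T2^{-j-1}$. We first show that
\be
\sum_{j\geq0}2^{j(\beta+1/2)}v(d_j)^{1/2}<\infty .
\ee
Let $a_i$ be the norm of $k$ in $L^2(2^i,2^{i+1})$. By Lemma 1.1(a), $a_i\leq C2^{-i/2}\int_{2^i}^{2^{i+1}}|k|$ for large $i$. Since $(A_3)$ fails, $\sum_{i\geq0}2^{i(\beta+1/2)}a_i<\infty$. The Fourier formula for $v$ gives
$$v(d_j)^{1/2}\leq C2^{-j}+C\sum_{i\geq0}\min(1,2^{i-j})a_i .$$
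Because $0<\beta+1/2<1$, weighted summation over $j$ proves (3.10).

Let $h_{jl}$, for $j\geq0$ and $0\leq l<2^j$, be the orthonormal Haar functions on $[0,T]$. As $\beta<1/2$, scaling gives $\|h_{jl}\|_\beta\leq C2^{j\beta}$. Let $\pi$ be the law of
$$\theta=a\Big(\zeta_0+\sum_{j,l}\rho_j\zeta_{jl}h_{jl}\Big),\qquad\rho_j^2=2^{-j(\beta+1/2)}v(d_j)^{1/2},$$
where the $\zeta$'s are independent standard normal variables. By (3.10),
$$E\|\theta\|_\beta^2\leq Ca^2\Big(1+\sum_j2^{j(1+2\beta)}\rho_j^2\Big)\leq Ca^2 .$$
Fix $a>0$ so small that $\pi(\|\theta\|_\beta>M)\leq1/20$.

Consider the model with $b\equiv0$. The Cauchy--Schwarz inequality gives
$$\sum_l\Big(\int Vh_{jl}\Big)^2\leq\int_0^{T-d_j}(V_{t+d_j}-V_t)^2dt\leq\max_ts'(Y_t)^2\int_0^{T-d_j}(Y_{t+d_j}-Y_t)^2dt .$$
The last integral has expectation at most $Tv(d_j)$, and $\sum_j\rho_j^{-2}v(d_j)<\infty$ by (3.10). Hence $\sum_{j,l}\rho_j^{-2}(\int Vh_{jl})^2<\infty$ almost surely. That is, $V$ has a finite norm $\|V\|_\pi$ in the Cameron--Martin space of $\pi$.

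Now let $b\equiv\mu\geq0$, and draw $\theta$ from $\pi$ independently of $W$. Put $\widetilde W_t=W_t+\mu t$ and $\vartheta=\theta-\mu V$. Then
$$V_t=s\Big(\int_0^tK(t-u)\,d\widetilde W_u\Big),\qquad dX_t=\vartheta(t)X_t\,dt+X_tV_t\,d\widetilde W_t .$$
So $V$ and $X$ are functions of $(\widetilde W,\vartheta)$ which do not depend on $\mu$. Let $\Pi_\mu$ be the law of this pair. Given $\widetilde W$, the law of $\vartheta$ is $\pi$ shifted by $-\mu V$. By Result 4, the total variation distance between $\Pi_\mu$ and $\Pi_0$ is at most
$$\mu\sqrt T+\int\min(1,\mu\|V\|_\pi)\,d\Pi_0 .$$
Fix $\mu>0$ such that this is at most $1/20$. By Lemma 3.1, $V$ is almost surely not constant. We can therefore fix $\delta_0>0$ with $\Pi_0(\mu\|V^\circ\|_0<2\delta_0)\leq1/20$.

For an estimator $\theta^*$, the error events in the two models are
$${\cal E}_0=\{\|\theta^*-\vartheta^\circ\|_0\geq\delta_0\},\qquad{\cal E}_\mu=\{\|\theta^*-\vartheta^\circ-\mu V^\circ\|_0\geq\delta_0\}.$$
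Their union contains $\{\mu\|V^\circ\|_0\geq2\delta_0\}$. Hence $\Pi_0({\cal E}_0)+\Pi_\mu({\cal E}_\mu)\geq9/10$. In one of the two models, the $\pi$-average of the error probability is thus at least $9/20$. The functions with $\|\theta\|_\beta>M$ account for at most $1/20$ of this average, and the theorem follows.

\section{Estimators for the Multiplier $\theta(.)$ from Discrete Observations}
The estimator $\hat\theta$ uses the whole path. We now show that its existence yields consistent estimators from the values $X_{iT/n}$, $0\leq i\leq n$, with $\epsilon$ and $T$ still fixed. The argument is a compactness argument in the spirit of Le Cam and Schwartz (1960), and it gives no rate.

Let ${\cal M}$ be a family of models satisfying the hypotheses of Theorem 2.1 with a common $\beta$. Identify each model with the pair $(P,\theta)$, where $P$ is the law of $X$ on $C[0,T]$. We call ${\cal M}$ {\it compact} if it is compact for weak convergence of $P$ and $L^2$-convergence of $\theta$.

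For an example, fix $\epsilon$ and $x_0$, and take $\sigma(y)=e^y$, $b=0$ and $K(t)=t^{H-1/2}\ell(t)$. Let $H$, $\ell$, $y$ and $\theta$ range over compact subsets of $(0,1/2]$, $\{\ell\in C^4[0,T]:\ell(0)\neq0\}$, $C^2[0,T]$ and $L^2[0,T]$ respectively. Convergence of these parameters implies convergence of the Gaussian variables $Y_t$ in mean square, uniformly in $t$. This implies the same convergence of $e^{Y_t}$, and hence uniform convergence of $X$ in probability. So the family is compact.

Let ${\cal M}$ be compact. Let ${\cal B}$ be a closed ball in $L^2[0,T]$ containing all the functions $\theta^\circ$, and let ${\cal C}$ be the convex set of continuous maps from $C[0,T]$ to ${\cal B}$. For $\Phi\in{\cal C}$, the risk $E_P\|\Phi(X)-\theta^\circ\|_0^2$ is continuous on ${\cal M}$, and it is convex in $\Phi$.

Let $\pi$ be a probability measure on ${\cal M}$. By Theorem 2.1, $\hat\theta$ has Bayes risk zero. Bounded continuous maps are dense in the $L^2$ space of the mixture law $\int P\,d\pi$, and projection onto ${\cal B}$ does not increase the risk. Hence the infimum of the Bayes risk over ${\cal C}$ is zero. The priors form a compact convex set, so Result 5 gives
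$$\inf_{\Phi\in{\cal C}}\ \max_{\cal M}E_P\|\Phi(X)-\theta^\circ\|_0^2=0 .$$

Let $X^{(n)}$ be the linear interpolation of the observations. It converges to $X$ uniformly over each compact set of paths. The laws in ${\cal M}$ are tight by Prokhorov's theorem. As each $\Phi\in{\cal C}$ is bounded and continuous, it follows that
$$\sup_{\cal M}E_P\|\Phi(X^{(n)})-\Phi(X)\|_0^2\to0 .$$
The minimax risk from the discrete observations therefore tends to zero. Under the hypotheses of Theorem 2.2, the same reasoning applies with $\theta$ in place of $\theta^\circ$. This proves the following result.
\vsp
\NI{\bf Theorem 4.1:} {\it Let ${\cal M}$ be a compact family of models satisfying the hypotheses of Theorem 2.1 with a common $\beta$. There are estimators $\hat\theta_n$, based on $X_{iT/n}$, $0\leq i\leq n$, such that
$$\lim_{n\to\infty}\ \sup_{\cal M}E_P\|\hat\theta_n-\theta^\circ\|_0^2=0 .$$
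If all the models also satisfy the hypotheses of Theorem 2.2, the same holds with $\theta$ in place of $\theta^\circ$.}
\vsp
\CC{\bf Appendix}
\vsp
The following known results were used above.
\vsp
\NI{\bf Result 1} (Karandikar (1995)). {\it There is a measurable map of two continuous paths which, on any filtered probability space, sends a continuous adapted process $U$ and a continuous semimartingale $Z$ to a version of $\int U\,dZ$. In particular, $\langle Z\rangle$ is a measurable function of the path of $Z$ which does not depend on its law.}
\vsp
\NI{\bf Result 2} (cf. Nualart (2006), Sections 1.1 and 1.4). {\it Let $\Delta$ be a centered Gaussian element of a real separable Hilbert space, with covariance operator $\Gamma$. Then ${\rm Var}\|\Delta\|^2=2\tr\Gamma^2\leq2\|\Gamma\|\tr\Gamma$. The central moment of $\|\Delta\|^2$ of order $2j$ is at most $C_j({\rm Var}\|\Delta\|^2)^j$, where $C_j$ depends only on $j$.}
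\vsp
\NI{\bf Result 3} (Nualart (2006), Propositions 1.3.1 and 1.3.3). {\it If $G\in{\mathbb D}^{1,2}$ and $h\in L^2$ is deterministic, then
$$G\int h\,dW=\delta(Gh)+\int D_uG\;h(u)\,du .$$
If $\Phi\in{\mathbb D}^{1,2}(L^2)$, then
$$E|\delta(\Phi)|^2\leq E\int|\Phi(u)|^2du+E\int\!\!\int|D_t\Phi(u)|^2\,dt\,du .$$
Both statements extend to complex values by taking real and imaginary parts.}
\vsp
\NI{\bf Result 4} (Cameron--Martin theorem; cf. Bogachev (1998), Section 2.4). {\it If a Gaussian measure is shifted by an element $h$ of its Cameron--Martin space, the probability of any event changes by at most the Cameron--Martin norm of $h$.}
\vsp
\NI{\bf Result 5} (Fan (1953)). {\it Let ${\cal C}$ be a convex set and ${\cal P}$ a compact convex subset of a Hausdorff topological vector space. Let the real function $A(\Phi,\pi)$ be convex in $\Phi\in{\cal C}$, and continuous and affine in $\pi\in{\cal P}$. Then $\inf_\Phi\max_\pi A=\max_\pi\inf_\Phi A$.}
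\vsp
\NI{\bf References :}
\begin{description}
\item Baxter, G. (1956) A strong limit theorem for Gaussian processes, {\it Proc. Amer. Math. Soc.}, {\bf 7}, 522-527.
\item Bayer, C., Friz, P., and Gatheral, J. (2016) Pricing under rough volatility, {\it Quant. Finance}, {\bf 16}, 887-904.
\item Bogachev, V.I. (1998) {\it Gaussian Measures}, American Mathematical Society, Providence.
\item Christensen, K., Oomen, R., and Ren\`o, R. (2022) The drift burst hypothesis, {\it J. Econometrics}, {\bf 227}, 461-497.
\item Comte, F. and Renault, E. (1998) Long memory in continuous-time stochastic volatility models, {\it Math. Finance}, {\bf 8}, 291-323.
\item Fan, K. (1953) Minimax theorems, {\it Proc. Nat. Acad. Sci. U.S.A.}, {\bf 39}, 42-47.
\item Hannan, E.J. (1963) Regression for time series, in {\it Time Series Analysis} (M. Rosenblatt, ed.), Wiley, New York, 17-37.
\item Heston, S. (1993) A closed-form solution for options with stochastic volatility with applications to bond and currency options, {\it Rev. Financ. Stud.}, {\bf 6}, 327-343.
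\item Hull, J. and White, A. (1987) The pricing of options on assets with stochastic volatilities, {\it J. Finance}, {\bf 42}, 281-300.
\item Karandikar, R.L. (1995) On pathwise stochastic integration, {\it Stochastic Process. Appl.}, {\bf 57}, 11-18.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K., and Zili, M. (2016) Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility, {\it Mod. Stoch. Theory Appl.}, {\bf 3}, 269-285.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K., Shevchenko, G., and Zili, M. (2018) Stochastic differential equations with generalized stochastic volatility and statistical estimators, {\it Theory Probab. Math. Statist.}, {\bf 96}, 1-13.
\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Laurent, S., Ren\`o, R., and Shi, S. (2022) Realized drift, Working paper.
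\item Le Cam, L. and Schwartz, L. (1960) A necessary and sufficient condition for the existence of consistent estimates, {\it Ann. Math. Statist.}, {\bf 31}, 140-150.
\item Malliavin, P. and Mancino, M.E. (2002) Fourier series method for measurement of multivariate volatilities, {\it Finance Stoch.}, {\bf 6}, 49-61.
\item Merton, R.C. (1980) On estimating the expected return on the market: An exploratory investigation, {\it J. Financ. Econ.}, {\bf 8}, 323-361.
\item Nualart, D. (2006) {\it The Malliavin Calculus and Related Topics}, Second edition, Springer, Berlin.
\item Nualart, D. and Zakai, M. (1986) Generalized stochastic integrals and the Malliavin calculus, {\it Probab. Theory Related Fields}, {\bf 73}, 255-280.
\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of linear multiplier for SDEs driven by generalized stochastic volatility, arXiv preprint, December 2024.
\end{description}

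\end{document}
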